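# A trichotomy for most simple explanations in binary Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

MOST SIMPLE EXPLANATION and MOST INFORMATIVE EXPLANATION are abduction problems in Bayesian networks, introduced by Kwisthout and shown by him to be $\mathsf{NP^{PP}}$-complete. In this paper we classify the first problem, for binary variables, on every infinite class of graphs that is closed under subgraphs. It is NP-complete if only finitely many graphs in the class have an arc, $\mathsf{NP^{PP}}$-complete if the number of non-root nodes is unbounded, and PP-complete otherwise. In particular, it is $\mathsf{NP^{PP}}$-complete when every connected component has at most two nodes, there is no evidence, and all parameters are fractions of logarithmic length close to $\frac12$. We also answer Kwisthout's open question on the second problem: for every fixed rational threshold strictly between 0 and 1, it is NP-complete on binary polytrees and on ternary trees.

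## 1 Introduction

A reasoner who looks for an explanation of some observations must decide what to do with the variables that are neither observed nor part of the explanation. In Bayesian networks the usual choice is to sum them out, which gives the PARTIAL MAP problem. This problem is $\mathsf{NP^{PP}}$-complete [13]. When the treewidth is bounded, the summation is easy and the problem falls to NP, although it remains NP-hard on binary polytrees [1] and ternary trees [2].

Motivated by cognitive science, Kwisthout [8] proposed two alternatives. MOST SIMPLE EXPLANATION asks for an explanation whose joint probability exceeds a threshold for a majority of the assignments to these intermediate variables. MOST INFORMATIVE EXPLANATION lets us choose which variables take part in the explanation. His main result on the first problem [8, Theorem 3.1] is that it is $\mathsf{NP^{PP}}$-complete. The reduction copies a Boolean formula into the graph, and so uses networks of unbounded treewidth. One might hope that a simple graph helps here, as it does for PARTIAL MAP. The following example gives a first reason for doubt.

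**Example 1.1.** *A machine has stopped, because of either its fuse or its motor. Its load is unknown. We have* $\Pr(\text{fuse},\text{low})=\Pr(\text{fuse},\text{high})=0.25$, $\Pr(\text{motor},\text{low})=0.05$ *and* $\Pr(\text{motor},\text{high})=0.45$. *The network has one more intermediate variable, Rain, which is independent of everything else. A majority means three of the four assignments to Load and Rain, so an explanation is judged by its third largest joint probability. If rain has probability 0.5, this is 0.125 for the fuse and 0.025 for the motor. If rain has probability 0.1, it is 0.025 for the fuse and 0.045 for the motor.*

Disconnected parts of a network thus interact through the majority. We show that this interaction alone produces the full complexity of the problem: MOST SIMPLE EXPLANATION is $\mathsf{NP^{PP}}$-complete on binary networks consisting of disjoint arcs and isolated nodes, where PARTIAL MAP is trivial. This is one case of our main result, Theorem 3.3, which determines the complexity for binary variables on every infinite subgraph-closed class of graphs. We also prove $\mathsf{NP^{PP}}$-completeness, on trees with a single ternary variable, for the variant that counts how often an explanation is the most probable one (Theorem 3.6).

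For MOST INFORMATIVE EXPLANATION, Kwisthout asked whether low treewidth together with high probability gives fixed-parameter tractability. He proved hardness for a related problem, using a variable with unboundedly many values [8, Theorem 4.2]. We show that the problem itself is NP-complete under these restrictions, already on binary polytrees and ternary trees (Theorem 4.1).

The closest later work is on Most Frugal Explanations [10], in which some intermediate variables are summed out and the others are counted. That paper proves $\mathsf{NP^{PP^{PP}}}$-completeness for general networks and studies parameters such as treewidth and cardinality. We know of no earlier $\mathsf{NP^{PP}}$-hardness result for simple or frugal explanations at bounded treewidth. Outside Bayesian networks, Haase and Kiefer [6] showed that deciding whether at least $K$ subset sums lie below a bound is PP-complete under Turing reductions. Kaczmarek and Rothe [7] used subset-sum encodings to prove $\mathsf{NP^{PP}}$-hardness for weighted voting games.

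Several of our tools are standard: encoding gates by linear equations, separating constraints by primes as in SUBSET PRODUCT [5], and using the symmetry of a signed sum to expose its zeros. The additional step in Section 3 is a single-arc gadget that turns the number of zeros into an exact majority test while keeping all parameters short. Section 4 adapts an idea of de Campos [1].

After the preliminaries in Section 2, we treat the two problems in Sections 3 and 4. Section 5 concludes the paper.

## 2 Preliminaries

A Bayesian network $\mathcal B=(\mathbf G,\Gamma)$ consists of a directed acyclic graph $\mathbf G$ on a set $\mathbf V$ of discrete variables and a conditional probability table (CPT) for each variable given its parents. The probability of a joint value assignment to $\mathbf V$ is the product of the corresponding entries [14]. Tables are given explicitly, and their entries, the *parameters*, are rational. Treewidth refers to the moralized graph. When it is bounded, marginal probabilities and most probable explanations can be computed in polynomial time [9, 11].

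We write $\nu(\mathbf G)$ for the number of *non-root* nodes of $\mathbf G$, that is, nodes with a parent. Graphs are taken up to isomorphism. A class is *subgraph-closed* if it is closed under deleting nodes and arcs. Restricting a problem to a class is understood as a promise on the input. A *majority* is strictly more than half, and completeness is under polynomial-time many-one reductions.

Our reductions in Section 3 start from the following problem.

E-MAJSAT
**Instance:** A Boolean formula $\phi(a_1,\dots,a_k,b_1,\dots,b_t)$.
**Question:** Is there an assignment $\mathbf a$ such that more than $2^{t-1}$ assignments $\mathbf b$ satisfy $\phi(\mathbf a,\mathbf b)$?

It is $\mathsf{NP^{PP}}$-complete [12], and the case $k=0$ is the PP-complete problem MAJSAT. The class PP is closed under polynomial-time truth-table reductions [4]. In particular, a disjunction of polynomially many PP questions is in PP.

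For a prime $p$, put $\lambda(p)=p/(p-1)$. Then
$$\frac1p\le\ln\lambda(p)\le\frac1{p-1}.$$
By Chebyshev's bounds, the first $r$ primes above $P$ have magnitude polynomial in $P+r$, and they can be found in time polynomial in $P+r$.

**Lemma 2.1.** *If $p_1,\dots,p_r$ are distinct primes and $e_1,\dots,e_r$ are integers with $\prod_j\lambda(p_j)^{e_j}=1$, then all $e_j$ are zero.*

*Proof.* Otherwise, let $p_j$ be the largest prime with $e_j\ne0$. It divides neither $p_j-1$ nor the numerator or denominator of $\lambda(p_i)$ for any $p_i<p_j$. Hence it occurs in the product with exponent $e_j\neq0$. □

Finally, we record how to pass between strict and non-strict thresholds. Let $\kappa$ be rational, and let $\Delta$ be a positive multiple of the product of the denominators of $\kappa$ and of all parameters. The probability of every event is a multiple of $1/\Delta$, so
$$\Pr(\cdot)\ge\kappa\iff\Pr(\cdot)>\kappa-\frac1{2\Delta}.\tag{1}$$

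## 3 Most Simple Explanations

In [8], a most simple explanation is described in two ways: by a probability threshold, and by counting how often an explanation is the most probable one. The completeness theorem there concerns the threshold. We classify that problem in Section 3.1 and turn to the second description in Section 3.2.

### 3.1 Computational Complexity

MOST SIMPLE EXPLANATION
**Instance:** A network whose variables are divided into an explanation set $\mathbf M$, intermediate variables $\mathbf I$, and evidence variables $\mathbf E$ with observed values $\mathbf e$; a rational $0\le q<1$.
**Question:** Does some assignment $\mathbf m$ to $\mathbf M$ satisfy $\Pr(\mathbf m,\mathbf i,\mathbf e)>q$ for a majority of the assignments $\mathbf i$ to $\mathbf I$?

We construct a network from an E-MAJSAT instance $\phi$, storing the formula in the parameters. The first step replaces the formula by equations in signs.

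**Lemma 3.1.** *From $\phi$ one can compute in polynomial time a system of homogeneous linear equations with integer coefficients, in unknowns $\mathbf x=(x_0,\dots,x_k)$ and $\mathbf y=(y_1,\dots,y_N)$ with $N\ge t$, that has the following properties.*

1. *The absolute values of the coefficients of each unknown sum to at most 4.*
2. *For $\mathbf x\in\{\pm1\}^{k+1}$, the number $\sigma(\mathbf x)$ of solutions $\mathbf y\in\{\pm1\}^N$ equals the number of $\mathbf b$ satisfying $\phi(\mathbf a,\mathbf b)$, where $a_j$ is true if and only if $x_j=x_0$.*

*In particular, $\sigma(-\mathbf x)=\sigma(\mathbf x)$.*

*Proof.* Write $\phi$ using $\neg$ and $\wedge$, and call a sign *true* if it equals $x_0$. Represent $a_j$ by $x_j$, and introduce an unknown for each $b_j$ and each gate. For a gate $g=\neg u$, write $g+u=0$. For a gate $g=u\wedge v$, take a new unknown $s$ and write
$$u+v-2g-s-x_0=0.$$
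If $x_0=1$, the cases $u+v=2,0,-2$ force $(g,s)=(1,-1),(-1,1),(-1,-1)$, respectively. The case $x_0=-1$ follows by negating all signs. Thus the inputs extend uniquely to a solution, and this solution gives every gate its correct value. Adding $g-x_0=0$ for the output $g$ establishes property 2.

If an unknown $w$ occurs $d$ times, replace its occurrences by new unknowns $w^1,\dots,w^d$, and add the equations $w-w^1=0$ and $w^j-w^{j+1}=0$ for $1\le j<d$. This preserves the number of solutions and establishes property 1. All unknowns other than $x_0,\dots,x_k$ make up $\mathbf y$. □

**The variables.** All network variables take values $\pm1$. There is no evidence, and $\mathbf M=\{X_0,\dots,X_k\}$. We give two versions of the construction, which differ in their *light* intermediate variables.

- In the *star version*, the light variables are $C,Y_1,\dots,Y_N$. We take the left-hand sides of the equations of Lemma 3.1 and replace each $x_j$ by $cx_j$.
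- In the *matching version*, the light variables are $C,Y_1,\dots,Y_N,Z_0,\dots,Z_k$. We replace each $x_j$ by $z_jx_j$, and add the expressions $c-z_0$ and $z_{j-1}-z_j$ for $1\le j\le k$.

Let $n_0$ be the number of light variables, and write $\omega$ for an assignment to them. Either version gives integer-valued expressions $\ell_1(\mathbf x,\omega),\dots,\ell_\mu(\mathbf x,\omega)$ with
$$\ell_e(\mathbf x,-\omega)=-\ell_e(\mathbf x,\omega),\qquad
\#\{\omega:\ell_e(\mathbf x,\omega)=0\text{ for all }e\}=2\sigma(\mathbf x).\tag{2}$$
For the second identity, note that in the matching version the added expressions force every $z_j=c$. In both versions each value of $c$ then contributes $\sigma(c\mathbf x)=\sigma(\mathbf x)$ solutions.

Put $r=n_0-t\ge1$. The remaining intermediate variables are $D$ and the *heavy* variables $U_1,U_1',\dots,U_r,U_r'$. We write $\mathbf u$ for an assignment to the heavy variables.

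**The weights.** Fix a rational $0<\varepsilon\le\frac12$, and put
$$P=\lceil3(2r+1)/\varepsilon\rceil,\qquad\delta=(2r+1)/P\le\varepsilon/3.$$
Let $p_1<\dots<p_r$ be the first $r$ primes above $P$. Let $\Lambda$ be the sum of the absolute values of all coefficients in $\ell_1,\dots,\ell_\mu$, and let $p_1',\dots,p_\mu'$ be the first $\mu$ primes above $4\Lambda p_r$. Define
$$L(\mathbf x,\omega)=\prod_{e=1}^{\mu}\lambda(p_e')^{\ell_e(\mathbf x,\omega)},\qquad
H(\mathbf u)=\prod_{j=1}^r\lambda(p_j)^{u_j+u_j'},\qquad
B=\prod_{j=1}^r\lambda(p_j)^2.$$
The bounds on $\ln\lambda$ give
$$|\ln L|\le\frac1{4p_r},\qquad\frac2{p_r}\le\ln B\le\frac{2r}P,\qquad|\ln(LH)|<\delta.\tag{3}$$

Next put $h=\lfloor(2p_r-1)B\rfloor/(2p_r)$ and $h'=1-\delta$. Since $B\ge1$, we have $1-1/p_r\le h/B\le1-1/(2p_r)$. As $p_r\ge3$ and $\delta\le\frac12$, it follows that
$$-\frac3{2p_r}\le\ln\frac hB\le-\frac1{2p_r},\qquad-2\delta\le\ln h'\le-\delta.\tag{4}$$
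The weight of a complete assignment is
$$\Phi=L(\mathbf x,\omega)\,H(\mathbf u)\,g(c,d),\qquad
g(c,d)=\begin{cases}1&\text{if }d=1,\\ h&\text{if }d=-1,\ c=1,\\ h'&\text{if }d=-1,\ c=-1.\end{cases}$$

**The network.** Collecting terms expresses $\Phi$ as a product of the following factors:

- one factor for each single variable $Y_j$, $U_j$ and $U_j'$;
- one factor for the pair $(C,D)$;
- for each $j$, a factor for the pair $(Z_j,X_j)$ in the matching version, or a factor of the form $f_j(cx_j)$ in the star version.

In the matching version these factors involve disjoint sets of variables. Normalizing each of them gives a network with arcs $C\to D$ and $Z_j\to X_j$. In the star version we use the arcs $C\to D$ and $C\to X_j$, and set
$$\Pr(x_j\mid c)=\frac{f_j(cx_j)}{f_j(1)+f_j(-1)}.$$
The denominator does not depend on $c$, and the other factors are normalized as before. In both versions $\Pr=\kappa\Phi$ for a rational constant $0<\kappa<1$ that is computable in polynomial time. Using (1), we choose $q$ such that
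$$\Pr(\mathbf x,\mathbf i)>q\iff\Phi(\mathbf x,\mathbf i)\ge1.$$

By property 1 of Lemma 3.1, every value of every factor is a product of boundedly many numbers $\lambda(\cdot)^{\pm1}$, $h$ and $h'$. So the numerators and denominators of all parameters are polynomial in $n$ and $1/\varepsilon$, where $n$ is the number of nodes. Moreover, (3) and (4) give $|\ln\Phi|\le3\delta\le\varepsilon$. The odds of any variable given its parents therefore lie between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$, and every parameter is within $\varepsilon$ of $\frac12$.

**Lemma 3.2.** *Let $A=2^{n_0+2r}$, so that $\mathbf I$ has $2A$ assignments. In both versions, for every $\mathbf x$,*
$$\#\{\mathbf i:\Phi(\mathbf x,\mathbf i)\ge1\}=A+2^r\bigl(\sigma(\mathbf x)-2^{t-1}\bigr).$$

*Proof.* We count the three cases in the definition of $g$ separately.

First let $d=1$, so that $\Phi=LH$. Negating $(\omega,\mathbf u)$ replaces $LH$ by its reciprocal. Hence there are as many assignments with $LH>1$ as with $LH<1$. By Lemma 2.1, $LH=1$ holds exactly when all $\ell_e$ and all $u_j+u_j'$ vanish. By (2), this happens for $2^{r+1}\sigma(\mathbf x)$ assignments. This case contributes $A/2+2^r\sigma(\mathbf x)$.

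Next let $d=-1$ and $c=1$. If all heavy variables are $-1$, then $H=1/B$, and (3) and (4) give
$$\ln\Phi\le-\frac1{2p_r}+\frac1{4p_r}<0.$$
Otherwise $\ln H\ge-\ln B+2/p_r$, and
$$\ln\Phi\ge\frac2{p_r}-\frac3{2p_r}-\frac1{4p_r}>0.$$
This case contributes $A/2-2^{n_0-1}$.

Finally, if $d=c=-1$, then $\ln\Phi<\delta-\delta=0$, and there is no contribution. Adding the three counts and using $n_0=r+t$ proves the lemma. □

**Theorem 3.3.** *Let $\mathcal C$ be an infinite subgraph-closed class of directed acyclic graphs. On binary networks with graph in $\mathcal C$,* MOST SIMPLE EXPLANATION *is*

- *(a) NP-complete, if only finitely many graphs in $\mathcal C$ have an arc;*
- *(b) PP-complete, if infinitely many graphs in $\mathcal C$ have an arc and $\nu$ is bounded on $\mathcal C$;*
- *(c) $\mathsf{NP^{PP}}$-complete, if $\nu$ is unbounded on $\mathcal C$.*

*For every fixed $\varepsilon>0$, each hardness result holds for networks without evidence whose parameters lie within $\varepsilon$ of $\frac12$ and have $O(\log n)$ bits, where $n$ is the number of nodes.*

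*Proof.* We begin with membership. Given $\mathbf m$, call $\mathbf i$ *good* if $\Pr(\mathbf m,\mathbf i,\mathbf e)>q$. This can be tested in polynomial time, so deciding whether the good assignments outnumber the others is in PP. Guessing $\mathbf m$ gives membership in (c).

For (b), we may give each isolated variable in $\mathbf M$ its most probable value, since doing so never decreases a joint probability. Every non-isolated variable occurs in the CPT of a non-root node. The number of joint assignments to the non-isolated variables is thus at most the product of the sizes of boundedly many tables, which is polynomial. Only polynomially many candidates $\mathbf m$ remain, and the disjunction of their majority tests is in PP.

For (a), the finitely many graphs with an arc are handled by exhaustive search, so suppose that there are no arcs. If $\mathbf I=\emptyset$, it suffices to guess $\mathbf m$. Otherwise, let $\bar{\mathbf i}$ be obtained from $\mathbf i$ by changing the value of every variable. For fixed $\mathbf m$, the product
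$$\Pr(\mathbf m,\mathbf i,\mathbf e)\cdot\Pr(\mathbf m,\bar{\mathbf i},\mathbf e)$$
does not depend on $\mathbf i$. If a majority is good, then some pair $\{\mathbf i,\bar{\mathbf i}\}$ has two good members. Conversely, if one pair has two good members, then the product exceeds $q^2$. Every pair then has at least one good member, and so a majority is good. Hence $\mathbf m$ and one pair with two good members form an NP certificate.

To prove hardness in (c), we first observe that a graph with $\nu(\mathbf G)\ge2s^2$ contains either $s$ node-disjoint arcs or a node with $s$ children. If it contained neither, a maximal set of disjoint arcs would have at most $2(s-1)$ endpoints, and these would meet every arc. Each non-root node would be such an endpoint or a child of one, giving $\nu(\mathbf G)\le2(s-1)s$.

Since $\mathcal C$ is subgraph-closed, it therefore contains all graphs of the matching version or all graphs of the star version. We use the corresponding construction. By Lemma 3.2, $\mathbf x$ has a majority if and only if $\sigma(\mathbf x)>2^{t-1}$. By Lemma 3.1, such an $\mathbf x$ exists if and only if $\phi$ is a positive instance of E-MAJSAT.

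In (b), $\mathcal C$ contains every graph with exactly one arc. Start from a MAJSAT instance, so that $k=0$, and use the star version. Delete $X_0$, fix $x_0=1$, and absorb $f_0(c)$ into the factor for $(C,D)$ before normalizing and choosing $q$. Only the arc $C\to D$ remains, and the count in Lemma 3.2 is unchanged.

In (a), $\mathcal C$ contains every graph without arcs. Make all unknowns of Lemma 3.1 isolated intermediate variables. Use the weight $\prod_e\lambda(p_e')^{\ell_e(\mathbf x,\mathbf y)}$, where the $\ell_e$ are now the original left-hand sides and the $p_e'$ are the first primes above $\lceil\Lambda/\varepsilon\rceil$. Normalize and choose $q$ as before. By the symmetry argument of Lemma 3.2, the number of assignments of weight at least 1 exceeds half of all assignments by $\frac12\sum_{\mathbf x}\sigma(\mathbf x)$. This is positive if and only if $\phi$ is satisfiable.

In all three reductions the logarithm of the weight is at most $\varepsilon$ in absolute value, and each factor is a product of boundedly many fractions with $O(\log n)$ bits. The restrictions on the parameters follow as above. □

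Note that the reductions for (a) and (b) have $\mathbf M=\emptyset$. One can add an isolated uniform explanation variable and halve $q$ if a non-empty set is preferred. The bound on the number of bits concerns the parameters; the threshold $q$ has polynomial length.

Case (a) is special to binary variables. If variables with three or more values are allowed, the problem is PP-complete on every infinite subgraph-closed class with bounded $\nu$, and $\mathsf{NP^{PP}}$-complete on the others. Indeed, the membership proofs for (b) and (c) did not use the cardinalities. For PP-hardness without arcs, take the reduction for (b) with $r=n_0-t+1$, and replace $g$ by an isolated ternary variable with weights $1,h,h'$. The three cases of Lemma 3.2 then give
$$\bigl(A/2+2^r\sigma\bigr)+\bigl(A-2^{n_0}\bigr)+0=3A/2+2^r(\sigma-2^{t-1})$$
good assignments out of $3A$.

For hardness, closure under subgraphs can be replaced by constructibility.

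**Corollary 3.4.** *Let $\mathbf G_1,\mathbf G_2,\dots$ be directed acyclic graphs such that $\mathbf G_s$ can be constructed in time polynomial in $s$, has in-degree $O(\log s)$, and has $\nu(\mathbf G_s)\ge s$. Then* MOST SIMPLE EXPLANATION *is $\mathsf{NP^{PP}}$-complete on binary networks whose graph is one of the $\mathbf G_s$. In particular, this holds for Markov chains and for naive Bayes networks.*

*Proof.* Let $n$ bound the number of nodes in both versions of the construction. The argument for (c) finds one of the two graphs inside $\mathbf G_{2n^2}$ in polynomial time. Make the extra nodes uniform intermediate variables, let the tables ignore the extra arcs, and halve $q$ once for each extra node. The tables have polynomial size, and the fraction of good assignments is unchanged. □

As in [10], one may generalize the problem by summing out a designated part of $\mathbf I$ before comparing with $q$. This summation takes polynomial time when the treewidth is bounded. By Theorem 3.3, the generalized problem is therefore $\mathsf{NP^{PP}}$-complete for every fixed treewidth bound of at least 1.

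The length of the parameters in our reduction is unlikely to be improvable.

**Proposition 3.5.** *Suppose that* MOST SIMPLE EXPLANATION *is $\mathsf{NP^{PP}}$-hard on networks of bounded treewidth whose parameters have $o(\log n)$ bits. Then $\mathsf{NP^{PP}}\subseteq\mathsf{NTIME}(2^{n^{o(1)}})$.*

*Proof.* Such a network has $d=n^{o(1)}$ distinct parameter values. Guess $\mathbf m$, replace each distinct value by an indeterminate, and sum out $\mathbf I$ by variable elimination. Every polynomial that arises has at most $(n+1)^d$ monomials. In the final polynomial, the coefficient of a monomial counts the assignments $\mathbf i$ that produce it. Evaluating the monomials and comparing them with $q$ thus counts the good assignments. For input length $S$ this takes time $S^{O(d)}=2^{S^{o(1)}}$, and a bound of this form is preserved by polynomial-time reductions. □

### 3.2 Counting Most Probable Explanations

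The randomized algorithm of [8] samples assignments $\mathbf i$, lets each vote for its most probable explanation, and returns the winner. It is efficient when the treewidth is low and the winner has a clear majority. We show that, without an assumption on the margin, counting votes also leads to an $\mathsf{NP^{PP}}$-complete problem on trees.

MOST FREQUENT EXPLANATION
**Instance:** A network with $\mathbf M$, $\mathbf I$, $\mathbf E$ and $\mathbf e$ as before; a natural number $K$ in binary.
**Question:** Is some $\mathbf m$ the unique maximizer of $\Pr(\cdot,\mathbf i,\mathbf e)$ for more than $K$ assignments $\mathbf i$?

Take the system of Lemma 3.1, with left-hand sides $\ell_e$ and total absolute coefficient sum $\Lambda$. Put $L(\mathbf x,\mathbf y)=\prod_e\lambda(p_e)^{\ell_e(\mathbf x,\mathbf y)}$, where $p_e$ is the $e$-th prime. Every value of $L$ is a ratio of positive integers that are at most $\Theta=(\max_ep_e)^\Lambda$. Let $s=N+1$ and $\tau=1+1/(4\Theta(s+1))$. Then
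$$L\ne1\ \Longrightarrow\ \max(L,1/L)\ge1+1/\Theta>\tau^{s+1}.\tag{5}$$

The tree has a root $R$ with values $\rho\in\{-1,0,1\}$. Its children are the sign variables $X_0,\dots,X_k,Y_1,\dots,Y_N$ and variables $V_1,\dots,V_s$ with values 0 and 1. Each $X_j$ has a child $X_j'$, and each $V_j$ has a child $U_j$; these children take values $\pm1$. The explanation set consists of $R$, the $X_j'$ and the $V_j$. All other variables are intermediate. Writing $[\cdot]$ for an indicator, we use the weight
$$L(\mathbf x,\mathbf y)^\rho\cdot\tau^{(s+1)[\rho=0]}\cdot\prod_{j=0}^k2^{-[x_j'\ne x_j]}\cdot\prod_{j=1}^s\bigl(2^{-[\rho=0]}\tau^{u_j}\bigr)^{v_j}.$$
This is a product of positive factors on the nodes and arcs of the tree. Summing from the leaves to the root gives, in polynomial time, CPTs whose joint distribution is proportional to it.

**Theorem 3.6.** MOST FREQUENT EXPLANATION *is $\mathsf{NP^{PP}}$-complete on trees, even without evidence and with a ternary root as the only non-binary variable.*

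*Proof.* On trees we can test in polynomial time whether $\mathbf m$ is the unique maximizer: for each explanation variable in turn, force it to differ from $\mathbf m$, maximize, and compare. Membership follows by guessing $\mathbf m$ and comparing its number of votes with $K$.

For hardness, fix $\mathbf i=(\mathbf x,\mathbf y,\mathbf u)$ in the network above. A maximizer must have $\mathbf x'=\mathbf x$. For $\rho=0$, the unique best choice is $\mathbf v=\mathbf 0$, because $\tau<2$, and its weight is $\tau^{s+1}$. For $\rho=\pm1$, the unique best choice is $v_j=[u_j=1]$, and its weight lies between $L^\rho$ and $L^\rho\tau^s$. By (5), the overall maximizer is unique, and it has $\rho=0$ exactly when $L=1$.

By Lemma 2.1, the explanation with $\rho=0$, $\mathbf x'=\mathbf x$ and $\mathbf v=\mathbf 0$ therefore receives $2^s\sigma(\mathbf x)$ votes. An explanation with $\rho\ne0$ determines both $\mathbf x$ and $\mathbf u$ of its voters, so it receives at most $2^N$ votes. With $K=2^{N+t}$, some explanation has more than $K$ votes if and only if $\sigma(\mathbf x)>2^{t-1}$ for some $\mathbf x$. □

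Since no ties occur, the hardness proof does not depend on how ties are treated.

## 4 Most Informative Explanations

PARTIAL MAP is solvable in polynomial time when the treewidth is bounded and the best explanation has high probability [9]. We show that the freedom to select the explanation variables makes the problem hard again.

### 4.1 Computational Complexity

MOST INFORMATIVE EXPLANATION
**Instance:** As for MOST SIMPLE EXPLANATION, together with an integer $0\le l\le|\mathbf M|$.
**Question:** Is there an assignment $\mathbf m_l$ to some $l$ variables of $\mathbf M$ with $\Pr(\mathbf m_l,\mathbf e)>q$?

Following [8], we write $p$ for the largest such probability and tw for the treewidth. De Campos [1, Theorem 6] proved PARTIAL MAP hard on binary polytrees by making the probability a concave function of a subset product. His probabilities are exponentially small. We use the same idea with a function whose maximum is close to 1.

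We reduce from the following version of EXACT COVER: given sets $S_1,\dots,S_n$ with union $U$ and an integer $1\le k\le n$, are there exactly $k$ of them that cover every element exactly once? This problem is NP-complete [5]. It is also W[1]-hard with parameter $k$, because taking the closed neighborhoods of a graph gives the W[1]-hard problem PERFECT CODE [3].

Fix a rational $0<q<1$ and an integer $d\ge4$ with $1-2/d>q$. Put $\eta=1/(2nd^2)$, and assign the first $|U|$ primes above $|U|/\eta$ to the elements $u\in U$, calling them $\pi_u$. Define
$$t_j=\prod_{u\in S_j}(1-1/\pi_u),\qquad t_U=\prod_{u\in U}(1-1/\pi_u),\qquad y_J=\prod_{j\in J}t_j\quad(J\subseteq\{1,\dots,n\}).$$
All $t_j$, and $t_U$, lie in $[1-\eta,1]$. We may use either of the two settings
$$l=k,\quad y_*=t_U,\qquad\text{or}\qquad l=n-k,\quad y_*=t_1\cdots t_n/t_U.\tag{6}$$
In both, $y_*\ge(1-\eta)^n$. By Lemma 2.1, an exact cover with $k$ sets exists if and only if $y_J=y_*$ for some $J$ of size $l$. The cover is indexed by $J$ in the first setting and by its complement in the second.

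Put $\theta=(1-\eta)^d$, $\alpha_j=\theta t_j$ and $\beta_j=t_j^d$. Then $0<\alpha_j\le\theta\le\beta_j\le1$ and $\theta<1$. Hence the equation
$$\alpha_j+(1-\alpha_j)s_j=\alpha_j/\beta_j$$
defines a number $s_j\in[0,1]$. Let
$$Q=\prod_{j=1}^n\frac{\alpha_j}{\beta_j},\qquad\gamma=\frac{\theta^l}{d\,Q\,y_*^{d-1}}.$$
Since $Q\ge(1-\eta)^{n(d+1)}$, we have $Qy_*^{d-1}\ge(1-\eta)^{2nd}\ge1-1/d$. Thus $0<\gamma\le1/(d-1)$.

All variables in the network take values 0 and 1. The explanation set consists of roots $X_1,\dots,X_n$ with $\Pr(X_j=0)=\alpha_j$. The intermediate variables are $H_0,\dots,H_n$, where $\Pr(H_0=0)=\gamma$ and
$$\Pr(H_j=0\mid H_{j-1},X_j)=\begin{cases}1&\text{if }H_{j-1}=0,\ X_j=0,\\ s_j&\text{if }H_{j-1}=0,\ X_j=1,\\ 0&\text{if }H_{j-1}=1.\end{cases}$$
The evidence is $F=1$, where $F$ is a child of $H_n$ with $\Pr(F=1\mid H_n=0)=0$ and $\Pr(F=1\mid H_n=1)=\zeta$. The number $\zeta$ is chosen in the proof. The graph is a polytree with in-degree 2 and treewidth 2.

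**Theorem 4.1.** *For every fixed rational $0<q<1$,* MOST INFORMATIVE EXPLANATION *with threshold $q$ is NP-complete on binary polytrees of in-degree at most 2, and on trees whose variables have at most three values. On both classes it is W[1]-hard with parameter $l$, and also with parameter $|\mathbf M|-l$.*

*Proof.* For membership, guess $\mathbf m_l$ and compute its probability, which takes polynomial time at bounded treewidth.

For hardness, consider the assignment that sets $X_j=0$ for all $j\in J$, where $|J|=l$. Subtracting the case $H_n=0$ gives
$$\begin{aligned}
\Pr(\mathbf X_J=\mathbf 0,H_n=1)
&=\prod_{j\in J}\alpha_j-\gamma\prod_{j\in J}\alpha_j\prod_{j\notin J}\frac{\alpha_j}{\beta_j}\\
&=\theta^ly_J-\gamma Q\,y_J^d
=\theta^l\Bigl(y_J-\frac{y_J^d}{d\,y_*^{d-1}}\Bigr).
\end{aligned}$$
As a function of $y_J>0$, this has derivative $\theta^l(1-(y_J/y_*)^{d-1})$. Its unique maximum is thus at $y_*$, with value
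$$v=\theta^ly_*(1-1/d)\ge(1-\eta)^{n(d+1)}(1-1/d)\ge(1-1/d)^2>q.$$
Any assignment that sets some $X_j=1$ has probability at most $1-\alpha_j\le(d+1)\eta\le1/d<v$. So $\Pr(\mathbf m_l,H_n=1)\ge v$ holds for some $\mathbf m_l$ if and only if the exact cover exists.

Let $\Delta$ be the product of the denominators of $q$, of $v$, and of all parameters outside the table of $F$. Put $q'=v-1/(2\Delta)$. Since $v-q\ge1/\Delta$, we have $q'>q$, and we set $\zeta=q/q'$. By (1), applied to the network without $F$,
$$\Pr(\mathbf m_l,F=1)>q\iff\Pr(\mathbf m_l,H_n=1)>q'\iff\Pr(\mathbf m_l,H_n=1)\ge v.$$
The construction takes polynomial time, which proves NP-hardness. The two settings in (6) have $l=k$ and $|\mathbf M|-l=k$, respectively, which proves both W[1]-hardness claims.

To obtain a tree, let $T_j=(H_{j-1},H_j)$. This variable takes only the values $00$, $01$ and $11$. The distribution of the $H_j$ and $X_j$ can be written as
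$$\Pr(H_0)\prod_{j=1}^n\Pr(H_j\mid H_{j-1})\,\Pr(X_j\mid H_{j-1},H_j),$$
where distributions conditioned on an impossible event are chosen arbitrarily. It is therefore represented by the chain $T_1\to\dots\to T_n$ with arcs $T_j\to X_j$. Making $F$ a child of $T_n$ preserves every probability $\Pr(\mathbf m_l,F=1)$. □

Observe that $p$ is high in the negative instances as well. For every $J$ of size $l$ we have $\Pr(\mathbf X_J=\mathbf 0,F=1)\ge\zeta(\theta^ly_J-\gamma)\ge q(1-3/d)$, and this bound can be any constant close enough to 1 by the choice of $q$ and $d$. The problem is thus para-NP-hard for $(1-p,\mathrm{tw})$, which answers the question of [8].

The theorem also corrects three entries of [8, Table 4], where the parameter sets $(\mathrm{tw},l)$, $(1-p,\mathrm{tw},l)$ and $(1-p,\mathrm{tw},|\mathbf M|-l)$ are listed as fixed-parameter tractable. Enumerating the $\binom{|\mathbf M|}{l}$ subsets takes time whose exponent grows with the parameter. By Theorem 4.1, none of these cases is fixed-parameter tractable unless $\mathsf{FPT}=\mathsf{W[1]}$.

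## 5 Conclusion

We have strengthened the $\mathsf{NP^{PP}}$-completeness of MOST SIMPLE EXPLANATION to a classification over all infinite subgraph-closed classes, summarized in Table 1. The deciding quantity is the number of non-root nodes. Disjoint arcs have treewidth 1 and already give the full complexity, whereas graphs with a single non-root node can have arbitrarily large treewidth and give a problem in PP.

| Infinite subgraph-closed class | Binary variables | Three or more values allowed |
|---|---|---|
| Finitely many graphs have an arc | NP-complete | PP-complete |
| Infinitely many have an arc, $\nu$ bounded | PP-complete | PP-complete |
| $\nu$ unbounded | $\mathsf{NP^{PP}}$-complete | $\mathsf{NP^{PP}}$-complete |

*Table 1: The complexity of* MOST SIMPLE EXPLANATION.

For MOST INFORMATIVE EXPLANATION, low treewidth, small cardinality and high probability together do not give a polynomial-time algorithm unless $\mathsf P=\mathsf{NP}$.

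These results concern exact decisions, and our reductions use very small margins. We make no claim about the hardness of approximation. For cognitive modeling, a natural next question is how much tolerance in the threshold and in the majority is needed to make simple explanations tractable on trees.
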